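\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diam}{diam}

\begin{document}

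\title{Exact error bounds with optimal convergence\\ for physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network that solves a differential equation is far more useful when its error can be certified. Chantada et al.\ (2024) gave an exact and arbitrarily tight error bound for physics-informed neural networks (PINNs) that solve the Riccati equation. Their bound needs a smallness condition and converges geometrically, and they left general nonlinear equations open. We give exact upper and lower bounds for every smooth system of ODEs and every network, with no smallness, analyticity or monotonicity assumption. The bounds are built from explicit integrals, and for any $\beta<2$ their gap after $n$ rounds of integration can be made to decay like $\exp(-c\beta^n)$. For the Riccati equation we reach $\beta=2$. We also prove that the base $2$ cannot be exceeded by any method that uses a bounded number of integrals and maxima per round. For a tolerance $\varepsilon$, the number of rounds thus falls from order $\log(1/\varepsilon)$ to the optimal order $\log\log(1/\varepsilon)$.
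\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residual \citep{Lagaris,Raissi}. The residual is not the error, however, and one would like to bound the latter at each input using only the trained network and the equation.

For ODEs, the available \textit{a posteriori} bounds are of three main kinds: i) Gr\"onwall-type bounds in terms of the size of the residual \citep{Hillebrecht,Huseynov}, which apply to systems but have no parameter that drives them to the true error, ii) enclosures of scalar solutions between learned sub- and super-solutions \citep{Tanaka}, which depend on the success of further training, and iii) bounds from series expansions \citep{Liu,Chantada}. Our starting point is the work of \citet{Chantada}. Their exact bound converges geometrically to the true error, but it covers only the Riccati equation, under a smallness condition. They ask for an exact bound for a general first-order equation, and for extensions to higher order and to systems.

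Related results exist outside the PINN literature. Validated time-stepping can enclose the solution of a system to any tolerance \citep{ZhangYap}. Chaplygin's method gives two-sided approximations with a doubly exponential rate \citep{Luzin}. In its classical form it needs a scalar equation, a convex or concave nonlinearity, and an initial pair of sub- and super-solutions. It is a form of Newton's method \citep{Vidossich}, and for systems a Newton step is a linear system that cannot in general be solved by integrals. In a study of sequence models, \citet{Heo} show that $n$ commutative layers approximate a \emph{linear} system whose generator has small total mass $\epsilon$ with error $O(\epsilon^{2^n})$, and they give a lower bound on the error of one layer.

In this work, we solve the problems left by \citet{Chantada} and determine how fast bounds of this type can converge. Theorem~\ref{thm:general} gives exact two-sided bounds for arbitrary smooth systems and arbitrary networks. They use only explicit integrals, a fixed number per round, and they converge doubly exponentially with a base as close to $2$ as desired. Theorem~\ref{thm:riccati} attains the base $2$ for the Riccati equation. Theorem~\ref{thm:limit} is a lower bound, valid for every number of rounds, which shows that this base is optimal. To our knowledge, neither this rate for general nonlinear systems nor the lower bound was known.

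\section{Methodology}
\label{sec:methods}

Let $I=[t_0,t_0+|I|]$ be a compact interval, and consider
\begin{equation}
\label{eq:ode}
\dot u+f(u,t)=0,\qquad u(t_0)=u_0\in\RR^d .
\end{equation}
We fix an integer $k\ge1$ and assume that $f$ and its derivatives $D^jf$ with respect to $u$, for $j\le k+2$, are continuous on $\RR^d\times I$. A network is any function $v\in C^1(I;\RR^d)$. Its residual, loss and error are
\[
r=\dot v+f(v,t),\qquad L=\frac1{|I|}\int_I|r|^2dt+|u_0-v(t_0)|^2,\qquad \eta=u-v .
\]
Vectors carry the Euclidean norm, and linear and multilinear maps the operator norm. Complex equations are included by separating real and imaginary parts. An equation of order $l$ is included through its first-order system, with network $(v,\dot v,\dots,v^{(l-1)})$.

For the Riccati equation
\begin{equation}
\label{eq:riccati}
\dot u+C(t)u^2+B(t)u+A(t)=0,
\end{equation}
\citet{Chantada} expand $\eta=\sum_j\eta_j$, where $\eta_j$ is homogeneous of degree $j+1$ in the residual and the initial error. They prove that
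\begin{equation}
\label{eq:old}
|\eta(t)|\le\Big|\sum_{j=0}^J\eta_j(t)\Big|+\frac{R\,[RK(t-t_0)]^{J+1}e^{-q_\downarrow(t)}}{1-RK(t-t_0)}
\qquad\text{if } RK(t-t_0)<1 .
\end{equation}
Here $q_\uparrow\ge0$ and $q_\downarrow\le0$ are the integrals from $t_0$ of $\max\{0,\mathrm{Re}(2Cv+B)\}$ and $\min\{0,\mathrm{Re}(2Cv+B)\}$, while $K=\max_I|C|e^{-q_\downarrow}$ and $R=\max_I\{|\eta(t_0)|e^{-q_\uparrow}+\int_{t_0}^t|r|e^{q_\downarrow}dt'\}$.

We measure the cost of a bound in \emph{rounds}. A round evaluates finitely many running integrals or running maxima of explicit functions of the data and of the earlier rounds (see Definition~\ref{def:scheme}). Each term $\eta_j$ in Eq.~\eqref{eq:old} costs one more round.

\subsection{An exact bound for the general case}

The series $\sum_j\eta_j$ may diverge, or converge to a function other than $\eta$ (Sec.~\ref{sec:results}). A general bound therefore cannot come from estimating its tail. We instead correct $v$ by a different sequence of integrals and certify the corrected function. The certificate uses a continuous function $H$ with
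\[
H(y,t)\ge\max_{|y'-y|\le1}|D^2f(y',t)| .
\]
Let $w(t)$ be a $C^1$ vector with $w(t_0)=u_0$, and let $\Phi(t)$ be a $C^1$ invertible matrix. Their residuals for Eq.~\eqref{eq:ode} and for its linearization are
\begin{equation}
\label{eq:sS}
s=\dot w+f(w,t),\qquad S=\dot\Phi+Df(w,t)\Phi .
\end{equation}
In one round we compute
\[
a=\int_{t_0}^t|\Phi^{-1}s|\,dt',\quad
b=\int_{t_0}^t|\Phi^{-1}S|\,dt',\quad
c=\frac12\int_{t_0}^t|\Phi^{-1}|\,|\Phi|^2H(w,t')\,dt',\quad
\varphi=\max_{[t_0,t]}|\Phi| .
\]

\begin{lemma}
\label{lem:cert}
If $ae^b(c+\varphi)<1$ at time $t$, then $u$ exists on $[t_0,t]$ and
\begin{equation}
\label{eq:E}
|u(t)-w(t)|\le\cE(t):=\frac{|\Phi(t)|\,a(t)e^{b(t)}}{1-a(t)e^{b(t)}c(t)} .
\end{equation}
\end{lemma}

This is a defect estimate of a standard kind, combining a moving frame \citep{Lohner} with the inequality of \citet{Bihari}. Appendix~\ref{apx:cert} has the proof. The lemma encloses the error vector $\eta(t)$ in the ball of radius $\cE(t)$ about $w(t)-v(t)$, which leads to the bounds
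\begin{equation}
\label{eq:B}
\cB^\pm(t):=|w(t)-v(t)|\pm\cE(t).
\end{equation}
If the condition of the lemma fails, or if a matrix that we need to invert is singular somewhere on $[t_0,t]$, we set $\cE(t)=\cB^+(t)=+\infty$ and $\cB^-(t)=0$.

\subsubsection{An arbitrarily tight bound}
\label{sec:tight}

To make $\cE$ small quickly, we approximate the solution together with its first $k$ derivatives with respect to the initial condition. Let $\cP$ be the space of polynomial maps $P:\RR^d\to\RR^d$ of degree at most $k$ in a variable $x$, with the Euclidean norm of the coefficients. For a function $g$ of $x$, write $g_{[j]}$ for its homogeneous Taylor term of degree $j$ at $x=0$, and $\cT g=\sum_{j\le k}g_{[j]}$. The Taylor polynomial $U(t)\in\cP$ of the solution that starts at $u_0+x$ obeys
\begin{equation}
\label{eq:jet}
\dot U+\cF(U,t)=0,\qquad U(t_0)=U_0:=u_0+x,\qquad \cF(P,t):=\cT f(P(\cdot),t).
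\end{equation}
The residual of a curve $P(t)\in\cP$ is $\cR=\dot P+\cF(P,t)$. Given $m\ge1$ and $n\ge0$, we proceed in three stages.

\begin{enumerate}
\item Start from $P=v(t)+x$ and apply $m$ times the Picard step
\begin{equation}
\label{eq:picard}
P^+(t)=U_0-\int_{t_0}^t\clip\cF(P(t'),t')\,dt',
\end{equation}
where $\clip$ moves each coefficient to the nearest point of $[-\sqrt m,\sqrt m]$.
\item Apply $n$ times the step
\begin{equation}
\label{eq:newton}
Z(t)=\int_{t_0}^t\cT\big[(DP)^{-1}\cR\big]dt',\qquad P^+=P-\cT[DP\,Z],
\end{equation}
where $DP$ is the Jacobian with respect to $x$. Only the matrix $DP|_{x=0}$ has to be invertible.
\item Write the result as $P=w(t)+\Phi(t)x+\cdots$ and evaluate Eqs.~\eqref{eq:E} and \eqref{eq:B}.
\end{enumerate}

For $k=1$, Eq.~\eqref{eq:newton} reads
\[
w^+=w-\Phi\int_{t_0}^t\Phi^{-1}s\,dt',\qquad \Phi^+=\Phi-\Phi\int_{t_0}^t\Phi^{-1}S\,dt' .
\]
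In general, each step is one round of $d\binom{d+k}{k}$ scalar integrals, so the bounds cost $m+n+1$ rounds. No computed function has to be differentiated in $t$, because Eq.~\eqref{eq:newton} gives $\dot P^+=-\cF(P,t)-\cT[D\dot P\,Z]$.

Equation~\eqref{eq:newton} is a Newton step in which $DP$ replaces the unknown fundamental matrix. That device comes from KAM theory \citep{Llave}. For linear systems it is the iteration used by \citet{Bostan} for power series, a relative of the expansion of \citet{Fer}. Polynomials in the initial condition are also the basis of Taylor-model integration \citep{Berz}. What has to be shown here is that truncating at a fixed degree costs almost nothing in the rate, and that convergence is global and uniform in $v$.

Let $\beta_k$ be the root in $(1,2)$ of $\beta^{k+1}=\beta^k+\dots+\beta+1$, or equivalently of $\beta=2-\beta^{-k-1}$. Then $\beta_1\approx1.618$, $\beta_2\approx1.839$, $\beta_3\approx1.928$, and $\beta_k\to2$.

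\begin{theorem}
\label{thm:general}
For all $v$, $m$ and $n$, if $\cE(t)$ is finite, then $u$ exists on $[t_0,t]$ and
\[
\cB^-(t)\le|\eta(t)|\le\cB^+(t).
\]
Conversely, suppose that $u$ exists on $I$. Let $\Lambda$ bound $H(y,t)$ and $|D^jf(y,t)|$, $0\le j\le k+2$, for $t\in I$ and $|y-u(t)|\le1$. There are positive constants $m_0$, $L_0$ and $M$, depending only on $d$, $k$, $|I|$ and $\Lambda$, with the following properties.
\begin{enumerate}
\item[(a)] For every network $v$, every $m\ge m_0$ and every $n\ge0$,
\begin{equation}
\label{eq:rate}
\max_I\cE\le e^{-m\beta_k^{\,n}}\,\min\Big\{1,\max_I|\eta|\Big\}.
\end{equation}
\item[(b)] Let $d=1$ and $L\le L_0$. Replace the first stage by taking $P_{[0]}=v+u_0-v(t_0)$ and solving $\cR_{[1]}=\dots=\cR_{[k]}=0$ with $P(t_0)=U_0$, which takes $k$ integrals. Then, for every $n\ge0$,
\[
\max_I\cE\le(ML)^{\beta_k^{\,n}/2}.
\]
\end{enumerate}
\end{theorem}

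Part (a) controls the gap relative to the true error, with constants that do not depend on the network. Part (b) shows how a low loss accelerates the convergence for the scalar equations of \citet{Chantada}. The constants never enter the computed bounds. In particular, $m_0$ need not be known: one can take $m=\lceil\sqrt n\,\rceil$ and increase $n$ until $\cE$ is below the tolerance. The proof is in Appendix~\ref{apx:rate}.

\subsection{A faster bound for a particular case}

Let Eq.~\eqref{eq:riccati} have real continuous coefficients. Its solution is $u=z_1/z_2$ for as long as $z_2>0$, where
\begin{equation}
\label{eq:linear}
\dot z=\Omega(t)z,\qquad z(t_0)=\begin{pmatrix}u_0\\1\end{pmatrix},\qquad
\Omega=\begin{pmatrix}-B/2&-A\\ C&B/2\end{pmatrix}.
\end{equation}
Apply the three stages to this system, with $k=1$, $H=0$ and the network $(v,1)$. Call the resulting centre $w=(w_1,w_2)$ and the radius $\cE$.

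\begin{theorem}
\label{thm:riccati}
If $w_2>\cE$ on $[t_0,t]$, then $u$ exists on $[t_0,t]$ and, at time $t$,
\[
\Big|\eta-\Big(\frac{w_1}{w_2}-v\Big)\Big|\le\cE_{\rm Ric}:=\frac{|w|\,\cE}{w_2(w_2-\cE)} .
\]
If $u$ exists on $I$, there is an $m_0$, depending only on $|I|$ and on a bound for $|A|,|B|,|C|,|u|$, such that for every network, every $m\ge m_0$ and every $n\ge0$ we have $w_2>\cE$ on $I$ and $\max_I\cE_{\rm Ric}\le e^{-m2^n}$.
\end{theorem}

The condition $RK(t-t_0)<1$ is thus replaced by the existence of the solution, which is needed for $\eta$ to be defined.

\subsection{A limit for every bound}

We now show that the base $2$ is optimal, even on very mild problems. Fix an integer $p\ge0$ and $0<\tau\le1/10$. Let $\cC(p,\tau)$ be the class of Riccati equations on $I=[0,1]$ with smooth real coefficients whose derivatives of orders $0,\dots,p$ are bounded by $\tau$, with $u_0=\tau$ and $v\equiv0$. In this class $|u|\le1$, $L\le2\tau^2$ and $RK\le2\tau^2e^\tau<1$, so Eq.~\eqref{eq:old} applies.

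\begin{definition}
\label{def:scheme}
An \emph{$(n,N)$-scheme} computes functions $y_1,\dots,y_n:[0,1]\to\RR^N$. Each component of $y_\ell(t)$ is either $\int_0^tG(t')\,dt'$ or $\max_{t'\le t}G(t')$. Here $G(t')$, which may differ between components, is a continuous function of $t'$, of finitely many derivatives of $A,B,C$ at $t'$ (order zero included), and of $y_i(t')$ and $y_i(1)$ for $i<\ell$. It only has to be defined for the arguments that arise in $\cC(p,\tau)$. The \emph{output} is an arbitrary function of $y_1(1),\dots,y_n(1)$ and of the derivatives of $A,B,C$ at $t=1$.
\end{definition}

For $J\ge1$, the bound in Eq.~\eqref{eq:old} at $t=1$ is the output of a $(J+2,3)$-scheme. For $m\ge m_0$, the bounds of Theorems~\ref{thm:general} and \ref{thm:riccati} are also outputs of schemes, taking $H=2|C(t)|$ in the former. The latter is an $(m+n+2,6)$-scheme, whose last round checks that $w_2>\cE$.

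\begin{theorem}
\label{thm:limit}
There is a constant $\kappa$, depending only on $p$, with the following property. For all $n,N\ge1$ and every $(n,N)$-scheme, there are two equations in $\cC(p,\tau)$ that have the same output, while their values of $|\eta(1)|$ differ by at least
\begin{equation}
\label{eq:limit}
\big[\tau\,(N+5)^{-\kappa n}\big]^{2^n}.
\end{equation}
In particular, if the output is an exact upper bound for $|\eta(1)|$, it overestimates the error of one of these equations by at least this amount.
\end{theorem}

Theorem~\ref{thm:limit} is a quantitative counterpart of the theorem of \citet{Liouville} that the Riccati equation cannot in general be solved by quadratures. Its proof, in Appendix~\ref{apx:limit}, nests commutators as in Arnold's proof of the Abel--Ruffini theorem \citep{Alekseev}. The same link between depth and commutators underlies \citet{Heo}. Since our integrands are arbitrary continuous functions and depend on time, an integral cannot be undone by running the coefficients backwards. We obtain the required cancellations from a dimension argument instead.

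\section{Results}
\label{sec:results}

We first compare costs. When $0<RK|I|<1$, the remainder in Eq.~\eqref{eq:old} falls below $\varepsilon$ after a number of rounds proportional to $\ln(1/\varepsilon)$. By Theorem~\ref{thm:general}, $\log_{\beta_k}\ln(1/\varepsilon)+O(1)$ rounds suffice for any smooth system whose solution exists on $I$. For the Riccati equation the leading term is determined exactly.

\begin{corollary}
Fix $p$, $\tau$ and $N\ge6$. The least $n$ for which some $(n,N)$-scheme outputs a number in $[\,|\eta(1)|,\,|\eta(1)|+\varepsilon\,]$ for every equation in $\cC(p,\tau)$ is
\[
\log_2\ln(1/\varepsilon)+O\big(\ln\ln\ln(1/\varepsilon)\big)\qquad(\varepsilon\to0).
\]
\end{corollary}

\begin{proof}
The constant $m_0$ of Theorem~\ref{thm:riccati} is uniform over the class, so $\log_2\ln(1/\varepsilon)+O(1)$ rounds suffice. Theorem~\ref{thm:limit} forces $2^n[\kappa n\ln(N+5)+\ln(1/\tau)]\ge\ln(1/\varepsilon)$. Taking logarithms, and using $n=O(\ln\ln(1/\varepsilon))$, gives the lower estimate.
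\end{proof}

Two examples that can be checked by hand show the gain in scope. In both, $t_0=0$ and $v\equiv0$. First take $f=u^2$ and $u_0=1$. Then $R=K=1$ and $\eta_j=(-t)^j$, so for $t\ge1$ the series diverges and Eq.~\eqref{eq:old} does not apply. The construction of Theorem~\ref{thm:riccati} with $m=2$ and $n=0$ gives $w=(1,1+t)$ and $\cE=0$. It certifies $\eta=1/(1+t)$ for all $t\ge0$.

Next take the smooth function $f=-e^{-1/u^2}$, with $f(0)=0$, and let $u_0=1/4$ and $I=[0,1]$. The residual and all derivatives of $f$ vanish along $v$, so $\eta_0=1/4$ and $\eta_j=0$ for $j\ge1$. Both approximate bounds of \citet{Chantada} then equal $1/4$ at every order. They underestimate the error, since $\eta(t)\ge1/4+e^{-16}t$. Our construction with $m=1$ and $n=0$ gives $w=1/4$ and $\Phi=1$. We may take $H=6$, so that $a=e^{-16}t$, $b=128e^{-16}t$ and $c=3t$. Hence
\[
\cB^+(t)\le\tfrac14+(1+2\times10^{-5})\,e^{-16}t,
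\]
which is an exact bound within $3\times10^{-12}$ of the error.

\section{Conclusions and future work}

We obtained exact two-sided error bounds for PINNs that solve smooth nonlinear ODEs of any order and dimension. They converge doubly exponentially for every network as long as the solution exists. The base of the rate approaches $2$ in general, equals $2$ for the Riccati equation, and cannot exceed $2$ in the worst case.

Our rates count exact integrals, like those in Eq.~\eqref{eq:old}, rather than floating-point operations, and we report no numerical experiments. Quadrature errors in the first two stages cannot invalidate the bounds, because Lemma~\ref{lem:cert} accepts any admissible pair $(w,\Phi)$. Only the last stage must be evaluated rigorously. An implementation in interval arithmetic is a natural next step. It also remains open whether the base $2$ itself can be attained for all smooth $f$ with a bounded number of integrals per round, and whether the factor $n$ inside the bracket of Eq.~\eqref{eq:limit} can be removed.

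\appendix

\section{Obtaining the enclosure}
\label{apx:cert}

We prove Lemma~\ref{lem:cert}. Fix $t$ as in the statement. Let $[t_0,t_1]\subset[t_0,t]$ be an interval on which $u$ exists and $|u-w|\le1$, and write $u=w+\Phi\chi$ there. Then $\chi(t_0)=0$ and
\[
\Phi\dot\chi=-s-S\chi-\big[f(w+\Phi\chi,\cdot)-f(w,\cdot)-Df(w,\cdot)\Phi\chi\big].
\]
The bracket has norm at most $\frac12H(w,\cdot)|\Phi|^2|\chi|^2$. For any $\alpha>a(t)$ and $t'\le t_1$ it follows that
\[
|\chi(t')|\le y(t'):=\alpha+\int_{t_0}^{t'}\big(\dot b\,|\chi|+\dot c\,|\chi|^2\big)dt'' .
\]
Thus $\dot y\le\dot by+\dot cy^2$, and so $\frac{d}{dt'}(e^b/y)\ge-\dot c\,e^b$. Integration gives $e^{b(t)}/y(t')\ge1/\alpha-c(t)e^{b(t)}$. Letting $\alpha\downarrow a(t)$, we find
\[
|\chi(t')|\le\frac{a(t)e^{b(t)}}{1-a(t)e^{b(t)}c(t)}<\frac1{\varphi(t)} .
\]
Therefore $|u-w|$ is bounded on $[t_0,t_1]$ by a number smaller than $1$ that does not depend on $t_1$. The solution can neither reach $|u-w|=1$ nor cease to exist by time $t$. Taking $t_1=t'=t$ proves Eq.~\eqref{eq:E}. \qed

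\section{Obtaining the rates}
\label{apx:rate}

The first assertion of Theorem~\ref{thm:general} follows from Lemma~\ref{lem:cert}, because both steps produce $C^1$ curves with $P(t_0)=U_0$. From now on $u$ exists on $I$. The letter $M$ denotes constants that depend only on $d,k,|I|,\Lambda$ and may change from line to line. We write $\|g\|=\int_I|g|\,dt$.

The term of degree $0$ in Eq.~\eqref{eq:jet} is Eq.~\eqref{eq:ode}. For $1\le j\le k$, the term of degree $j$ has the form
\begin{equation}
\label{eq:triangular}
\dot U_{[j]}+Df(u,t)U_{[j]}=\Pi_j ,
\end{equation}
where $\Pi_1=0$ and $\Pi_j$ is a polynomial in $U_{[1]},\dots,U_{[j-1]}$ and $D^2f(u,t),\dots,D^jf(u,t)$. Hence $U$ exists on $I$. By Gr\"onwall's inequality, its nonconstant coefficients and the inverse of its linear part are bounded by $M$. We can therefore fix $\rho\in(0,1]$, depending only on $d,k,|I|,\Lambda$, such that in the \emph{tube} $|P-U(t)|\le\rho$ the following are bounded by $M$: the nonconstant coefficients of $P$, the inverse of its linear part, $\cF(P,t)$, and the derivative of $\cF$ with respect to $P$.

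\begin{lemma}
\label{lem:local}
There are $\lambda_*,M_*>0$, depending only on $d,k,|I|,\Lambda$, with the following property. Let $P\in C^1(I;\cP)$ satisfy $P(t_0)=U_0$, $\max_I|P-U|\le\rho/2$ and $\|\cR\|\le\lambda$, where $0<\lambda\le\lambda_*$. Then all iterates of Eq.~\eqref{eq:newton} are defined on $I$, and after $n$ steps
\[
\max_I\cE\le M_*(M_*\lambda)^{\beta_k^{\,n}-1}\|\cR_{[0]}\| ,
\]
where $\cR$ is the residual of the starting curve.
\end{lemma}

\begin{proof}
Write $\beta=\beta_k$. Terms of different degrees converge at different speeds, which we describe by the weights
\[
\nu_j=\frac{1-\beta^{j-k-1}}{\beta-1},\qquad 0\le j\le k+1 .
\]
They decrease strictly from $\nu_0=1$ to $\nu_{k+1}=0$, and they satisfy $1+\nu_{j+1}=\beta\nu_j$. Moreover,
\[
\nu_i+\nu_l-\nu_0-\nu_{i+l}=\frac{\beta^{-k-1}(\beta^i-1)(\beta^l-1)}{\beta-1}\ge0\qquad(i+l\le k+1).
\]
Together, these facts give
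\begin{equation}
\label{eq:weights}
\nu_i+\nu_l\ge\beta\nu_j\qquad\text{whenever } 0\le j\le k \text{ and } i+l\le j+1 .
\end{equation}

\emph{One step.} Suppose that $\max_I|P-U|\le3\rho/4$ and $\|\cR_{[j]}\|\le\lambda^{\nu_j}$ for $0\le j\le k$, with $\lambda\le1$. Put $\Delta=P^+-P=-\cT[DP\,Z]$. The terms $Z_{[j]}$ and $\Delta_{[j]}$ involve only $\cR_{[0]},\dots,\cR_{[j]}$, so throughout $I$
\begin{equation}
\label{eq:Zbound}
|Z_{[j]}|+|\Delta_{[j]}|\le M\lambda^{\nu_j},\qquad |Z_{[0]}|+|\Delta_{[0]}|\le M\|\cR_{[0]}\| .
\end{equation}
For small $\lambda$, the segment from $P$ to $P^+$ therefore lies in the tube.

Let $\widehat\cR=\dot P+f(P(\cdot),t)$ be the untruncated residual. Then $\cT\widehat\cR=\cR$ and $D\widehat\cR=D\dot P+Df(P,t)DP$. Equation~\eqref{eq:newton} gives $\dot\Delta=-\cR-\cT[D\dot P\,Z]$. Hence the residual of $P^+$ is
\begin{equation}
\label{eq:identity}
\begin{split}
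\cR^+&=\cR+\dot\Delta+\cT[f(P+\Delta,t)-f(P,t)]\\
&=\cT\big[-D\dot P\,Z+Df(P,t)\Delta+\cN\big]=\cT\big[-D\widehat\cR\,Z+\cN\big],
\end{split}
\end{equation}
where $\cN=\int_0^1(1-\vartheta)D^2f(P+\vartheta\Delta,t)[\Delta,\Delta]\,d\vartheta$.

The term of degree $j\le k$ in $D\widehat\cR\,Z$ is the sum of $D(\widehat\cR_{[i]})Z_{[l]}$ over $i+l=j+1$ with $i\ge1$. We have $\|\widehat\cR_{[i]}\|\le M\lambda^{\nu_i}$. For $i\le k$ this is the hypothesis, and for $i=k+1$ it holds because $\widehat\cR_{[k+1]}=f(P(\cdot),t)_{[k+1]}$ is bounded and $\nu_{k+1}=0$. The Taylor coefficients of $D^2f(P+\vartheta\Delta,t)$ up to degree $k$ are bounded, so $|\cN_{[j]}|\le M\sum_{i+l\le j}|\Delta_{[i]}||\Delta_{[l]}|$. Equations~\eqref{eq:weights}--\eqref{eq:identity} and $\nu_1=\beta-1$ now yield
\begin{equation}
\label{eq:step}
\|\cR^+_{[j]}\|\le M\lambda^{\beta\nu_j}\quad(0\le j\le k),\qquad
\|\cR^+_{[0]}\|\le M\lambda^{\beta-1}\|\cR_{[0]}\| .
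\end{equation}

\emph{Iteration.} Choose $M_1\ge1$ such that $M_1^{\nu_k}$ is at least the constant in Eq.~\eqref{eq:step}. Set $\lambda_0=\lambda$ and $\lambda_{i+1}=M_1\lambda_i^\beta$. With $M_2=M_1^{1/(\beta-1)}$ we have $M_2\lambda_i=(M_2\lambda)^{\beta^i}$. If $\lambda_*$ is small, the $\lambda_i$ decrease, and the bounds $M\lambda_i^{\nu_k}$ that Eq.~\eqref{eq:Zbound} gives for the displacements add up to at most $\rho/4$.

The starting curve satisfies $\|\cR_{[j]}\|\le\lambda\le\lambda^{\nu_j}$. By induction, the $i$-th iterate stays within $3\rho/4$ of $U$, and its residual $\cR^{(i)}$ satisfies
\[
\|\cR^{(i)}_{[j]}\|\le\lambda_i^{\nu_j},\qquad
\|\cR^{(i)}_{[0]}\|\le\frac{\lambda_i}{\lambda}\|\cR_{[0]}\|=(M_2\lambda)^{\beta^i-1}\|\cR_{[0]}\| .
\]
For the $n$-th iterate, the residuals in Eq.~\eqref{eq:sS} are $s=\cR^{(n)}_{[0]}$ and $Sx=\cR^{(n)}_{[1]}$. Thus $a\le M\|\cR^{(n)}_{[0]}\|$ and $b,c,\varphi\le M$. After decreasing $\lambda_*$ we have $ae^b(c+\varphi)\le1/2$ on $I$, and then $\cE\le M\|\cR^{(n)}_{[0]}\|$.
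\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Take $m$ so large that clipping does not change $\cF$ in the tube, nor $f(y,t)$ for $|y-u(t)|\le1$. Treating the inside and the outside of these regions separately, we obtain for all $P\in\cP$ and $y\in\RR^d$
\begin{align*}
|\clip\cF(P,t)-\cF(U(t),t)|&\le M\sqrt m\,\min\{1,|P-U(t)|\},\\
|\clip f(y,t)-f(u(t),t)|&\le M\sqrt m\,\min\{1,|y-u(t)|\}.
\end{align*}
Let $P^i$ be the $i$-th iterate of Eq.~\eqref{eq:picard}, and let $\mu=\min\{1,\max_I|\eta|\}$. Since $\cF(P,t)_{[0]}=f(P_{[0]},t)$, induction on $i\ge1$ gives
\[
|P^i-U|\le\frac{[M\sqrt m\,(t-t_0)]^i}{i!},\qquad
|P^i_{[0]}-u|\le\mu\,\frac{[M\sqrt m\,(t-t_0)]^i}{i!}.
\]
We use this for $i=m-1$ and $i=m$. As $i!\ge(i/e)^i$, for large $m$ the right-hand sides are at most $\omega_m$ and $\mu\omega_m$, where $\omega_m=(M/\sqrt m)^{m-1}$. In particular, both iterates lie within $\rho/2$ of $U$. The residual of $P^m$ is then $\cR=\cF(P^m,t)-\cF(P^{m-1},t)$, so $\|\cR\|\le M\omega_m$ and $\|\cR_{[0]}\|\le M\mu\omega_m$. Lemma~\ref{lem:local} with $\lambda=M\omega_m$ gives
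\begin{equation}
\label{eq:omega}
\max_I\cE\le\mu\,(M\omega_m)^{\beta_k^{\,n}} .
\end{equation}
Since $e^m\omega_m\to0$, Eq.~\eqref{eq:rate} follows. None of the conditions on $m$ involved $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
The equations $\cR_{[j]}=0$ are Eqs.~\eqref{eq:triangular} with $P$ in place of $U$ and $P_{[0]}$ in place of $u$. For $d=1$ they are scalar and linear, and each is solved by one integral.

By the Cauchy--Schwarz inequality, $|\eta(t_0)|+\|r\|\le(1+|I|)\sqrt L$. Gr\"onwall's inequality gives $|\eta|\le M\sqrt L$ for as long as $|\eta|\le1$, and hence on all of $I$ if $L_0$ is small. It follows that $|P_{[0]}-u|\le M\sqrt L$ and $\|\cR\|=\|\cR_{[0]}\|\le M\sqrt L$. Comparing the two versions of Eq.~\eqref{eq:triangular} for $j=1,\dots,k$ in turn gives $|P-U|\le M\sqrt L$. Now apply Lemma~\ref{lem:local} with $\lambda=M\sqrt L$, or with $\lambda=\lambda_*$ if $L=0$.
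\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riccati}]
Lemma~\ref{lem:cert} gives $|z-w|\le\cE$. If $w_2>\cE$ on $[t_0,t]$, then $z_2>0$ there, and
\[
\Big|\frac{z_1}{z_2}-\frac{w_1}{w_2}\Big|=\frac{|(z_1-w_1)w_2-(z_2-w_2)w_1|}{z_2w_2}\le\cE_{\rm Ric}.
\]
For a linear system with $k=1$ we have $\cN=0$ and $\widehat\cR=\cR$, so Eq.~\eqref{eq:identity} becomes $\cR^+=-SZ$. Equations~\eqref{eq:Zbound} and \eqref{eq:step} therefore hold with $\nu_0=\nu_1=1$ and $\beta=2$. The rest of the argument is unchanged and gives Eq.~\eqref{eq:omega} with $2$ in place of $\beta_k$.

If $u$ exists on $I$, then $z_2=\exp\int_{t_0}^t(Cu+B/2)\,dt'$ and $z_1=uz_2$. Thus $|z|$ and $1/z_2$ are bounded in terms of the quantities in the statement. For large $m$ we get $w_2-\cE\ge z_2/2$ and $\cE_{\rm Ric}\le M\cE\le(M\omega_m)^{2^n}\le e^{-m2^n}$.
\end{proof}

\section{Obtaining the limit}
\label{apx:limit}

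We construct connected families of equations that the first $\ell$ rounds of a scheme cannot tell apart. Hiding a family from one more round costs one commutator, which squares the variation of the solution.

\subsection{Connected level sets}

A \emph{continuum} is a nonempty compact connected subset of a Euclidean space. We use four classical facts \citep{Hurewicz,Nadler}.
\begin{itemize}
\item A bounded sequence of continua has a subsequence that converges to a continuum in the Hausdorff metric.
\item In a compact metric space, each component is the intersection of the clopen sets that contain it.
\item A compact subset of $\RR^{Q-1}$ has arbitrarily fine finite open covers in which no point lies in more than $Q$ sets.
\item If no member of a finite open cover of $[0,1]^Q$ meets two opposite faces, then some point lies in at least $Q+1$ members (Lebesgue's covering theorem).
\end{itemize}
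The next lemma is a standard consequence of these facts.

\begin{lemma}
\label{lem:top}
(a) Let $\cK_1,\dots,\cK_Q$ be continua, each with two marked points, and let $F:\prod_i\cK_i\to\RR^{Q-1}$ be continuous. Then $F$ is constant on some continuum whose projection to some $\cK_i$ contains both marked points.

(b) Let $F$ be a continuous map from a continuum $\cK$ to a finite-dimensional normed space, and let $0<\delta\le\diam F(\cK)$. Then $\diam F(\cK')=\delta$ for some continuum $\cK'\subset\cK$.
\end{lemma}

\begin{proof}
(a) First let each $\cK_i$ be $[0,1]$, with its endpoints marked. Call a set \emph{thin} if it does not meet two opposite faces of the cube. If the claim fails, every component of every level set is thin, and by compactness it lies in a thin clopen subset of the level set. Each level set is then a finite disjoint union of thin compact sets. Enlarge these to disjoint thin open sets. Their union contains the preimage of a neighbourhood of the level. Take a finite open cover of the image of $F$ that refines these neighbourhoods and has no point in more than $Q$ members. The preimage of each member splits into disjoint thin open sets, and together these sets contradict Lebesgue's theorem.

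In general, extend $F$ continuously to the ambient space. For each integer $j\ge1$, the open $1/j$-neighbourhood of $\cK_i$ is connected, so it contains a path between the marked points. Apply the first case to the composition of $F$ with the product of these paths, and take the image of the resulting continuum under that product. Along a subsequence of $j$, the index $i$ is fixed and these images converge. The limit has the required properties.

(b) Extend $F$ in the same way, and take two points of $\cK$ whose images are at least $\delta$ apart. Join them by a path in the $1/j$-neighbourhood of $\cK$, and stop the path when its image under $F$ first has diameter $\delta$. A subsequential Hausdorff limit of the stopped paths is the desired $\cK'$.
\end{proof}

\subsection{A family of equations}

Fix an $(n,N)$-scheme and put $Q=N+5$. The matrices
\[
e_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
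e_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
e_3=\begin{pmatrix}0&1\\-1&0\end{pmatrix}
\]
have norm $1$ and satisfy $[e_1,e_2]=2e_3$, $[e_1,e_3]=2e_2$ and $[e_3,e_2]=2e_1$.

Give $[0,1]$ the level $n$ and the label $e_3$. Cut each interval of level $\ell+1$ into $2Q^2$ equal \emph{children} of level $\ell$. If the parent has label $e$, label its odd children $e'$ and its even children $e''$, where $[e',e'']=2e$ is one of the relations above. The intervals of level $0$ are the \emph{cells}, and their length is $h=(2Q^2)^{-n}$.

Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and integral $1$. Give each cell a parameter $x\in[0,\sigma]$, where $\sigma=\tau Q^{-\kappa_0n}$ and $\kappa_0$ is chosen below. On a cell with left endpoint $t_c$ and label $e$, set
\[
\Omega(t)=\frac xh\,\psi\Big(\frac{t-t_c}h\Big)\,e .
\]
Through Eq.~\eqref{eq:linear}, this defines smooth coefficients $A,B,C$ that vanish near the endpoints of all cells. The transfer matrix of $\dot z=\Omega z$ across the cell is $\exp(xe)$. The transfer matrix $g_\cJ$ across a union $\cJ$ of consecutive cells is the ordered product of these matrices, with later cells on the left. Put $\gamma=\exp(\sigma/h)-1$. Any product of matrices from distinct cells lies within $\gamma$ of $\Id$, and so does its inverse. The same holds for the transfer matrix from $0$ to any $t$.

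Define
\[
\delta_0=\sigma/2,\qquad \delta_{\ell+1}=\delta_\ell^2/8,\qquad \theta_\ell=2\gamma\,(M_0Q)^\ell ,
\]
where $M_0\ge1$ is an absolute constant fixed in the induction below. The derivatives of $A,B,C$ up to order $p$ are at most $\sigma h^{-p-1}$ times a constant depending on $p$. Since $Q\ge6$ and $n\ge1$, we can choose $\kappa_0$, depending only on $p$, so that all these equations lie in $\cC(p,\tau)$, $\gamma<\tau/2$, and $Q\theta_n$ is smaller than any prescribed absolute constant. From here on, the constants in $O(\cdot)$ are absolute and independent of $M_0$.

\subsection{Hiding the family from each round}

\begin{lemma}
\label{lem:hide}
Let $0\le\ell\le n$. Each interval $\cJ$ of level $\ell$ has a continuum $\cK_\cJ$ of parameter vectors for its cells such that:
\begin{enumerate}
\item[(i)] on $\prod_\cJ\cK_\cJ$, the values of $y_1,\dots,y_\ell$ at the right endpoint of each interval of level $\ell$ are constant;
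\item[(ii)] $g_\cJ(\cK_\cJ)$ has diameter $\delta_\ell$, and the difference of any two of its elements lies within $\theta_\ell\delta_\ell$ of the line $\RR e$, where $e$ is the label of $\cJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=0$, condition (i) is empty. For $x,x'\in[0,\sigma]$ we have
\[
|\exp(xe)-\exp(x'e)-(x-x')e|\le\gamma|x-x'|\le\theta_0\delta_0 .
\]
The image of $[0,\sigma]$ thus has diameter at least $\delta_0$, and Lemma~\ref{lem:top}(b) gives (ii).

Assume the statement for some $\ell<n$. Write $\delta=\delta_\ell$ and $\theta=\theta_\ell$, and note that $\gamma\le\theta$. We restrict all parameters to the product in (i).

\emph{Step 1: the next round decouples.} On an interval of level $\ell$, the functions $y_1,\dots,y_\ell$ depend only on the parameters of that interval. This follows by induction on the round, because by (i) both the values $y_i(1)$ and the values inherited from the preceding interval are constant. Hence the integrals or maxima that define $y_{\ell+1}$, taken over that interval alone, form a vector $\zeta\in\RR^N$ that depends continuously on the parameters of the interval and on no others. Let $\oplus$ denote addition in the integral components and maximum in the other components. This operation is continuous, commutative and associative.

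It now suffices to treat each interval $\cJ$ of level $\ell+1$ separately. Inside the product of the continua of its children, we must find a continuum on which $\bigoplus\zeta$, taken over the children, is constant and (ii) holds at level $\ell+1$. For each child, choose a base point in its continuum, and mark two points whose transfer matrices are at distance $\delta$. Divide the children into $Q$ \emph{groups} of $2Q$ consecutive children.

\emph{Step 2: varying the odd children.} In group $i$, keep the even children at their base points. Send the parameters $\bx$ of its $Q$ odd children to the pair formed by $\bigoplus\zeta$ over these children and the transfer matrix of the group. This is a continuous map to $\RR^{N+4}=\RR^{Q-1}$. By Lemma~\ref{lem:top}(a), it is constant on a continuum $\cX_i$ containing points $\bar\bx_i$ and $\tilde\bx_i$ at which the transfer matrices of some odd child, say the $j$-th one, are at distance $\delta$.

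Let $W_l(\bx)$ be the transfer matrix from the start of the group to the end of its $l$-th odd child. Put $D_l=|W_l(\tilde\bx_i)-W_l(\bar\bx_i)|$ and $D_0=0$. Expanding the difference of the two products $W_j$ gives
\[
\delta\le(1+\gamma)\big[D_j+(1+\gamma)D_{j-1}\big].
\]
Hence $D_l\ge\delta/3$ for some $l\ge1$. We call the even child that follows the $l$-th odd child the \emph{pivot} of group $i$.

\emph{Step 3: varying the pivots.} Keep the odd children of each group $i$ at $\bar\bx_i$, and keep the even children other than the pivots at their base points. Send the parameters $\bz$ of the $Q$ pivots to the pair formed by $\bigoplus\zeta$ over the pivots and $g_\cJ$. By Lemma~\ref{lem:top}(a), this map is constant on a continuum $\cZ$ on which the transfer matrix $Y(\bz)$ of one pivot takes two values at distance $\delta$. Let $g^*$ be the value of $g_\cJ$ on $\cZ$. Let $i$ be the group of this pivot, and let $Y_0$ be the transfer matrix of the pivot at its base point. There is a $\tilde\bz\in\cZ$ with $|Y(\tilde\bz)-Y_0|\ge\delta/2$.

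Now let the odd children of group $i$ range over $\cX_i$ and the pivots over $\cZ$, with all other children fixed as above. On the continuum $\cX_i\times\cZ$, the total $\bigoplus\zeta$ is constant, since each of these three sets of children makes a constant contribution.

\emph{Step 4: the transfer matrix moves by a commutator.} On $\cX_i\times\cZ$ we have
\[
g_\cJ(\bx,\bz)=G_+(\bz)\,V(\bx)\,Y(\bz)\,W(\bx)\,G_-(\bz).
\]
Here $W$ and $V$ are the transfer matrices of the parts of group $i$ before and after its pivot, and $G_-$ and $G_+$ are those of the earlier and the later groups. By Step 2, $V(\bx)Y_0W(\bx)$ does not depend on $\bx$. By Step 3, $g_\cJ(\bar\bx_i,\bz)=g^*$. Set
\[
\bar W=W(\bar\bx_i),\qquad \xi=W(\bx)\bar W^{-1},\qquad \upsilon=Y_0^{-1}Y(\bz).
\]
Then $V(\bar\bx_i)Y_0=V(\bx)Y_0\,\xi$, and consequently
\begin{equation}
\label{eq:comm}
g_\cJ(\bx,\bz)-g^*=G_+(\bz)V(\bx)Y_0\;(\upsilon\xi-\xi\upsilon)\;\bar WG_-(\bz).
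\end{equation}
The factors on the two sides of the commutator lie within $\gamma$ of $\Id$.

The difference $W(\bx)-\bar W$ telescopes into at most $Q$ terms. Each is a difference of two transfer matrices of one odd child, multiplied on both sides by matrices within $\gamma$ of $\Id$. Also $\upsilon-\Id=Y_0^{-1}(Y(\bz)-Y_0)$. By (ii), there are real numbers $s$ and $s'$ with
\begin{align*}
\xi-\Id&=s\,e'+O(Q\theta\delta),& |s|&\le2Q\delta,\\
\upsilon-\Id&=s'e''+O(\theta\delta),& |s'|&\le2\delta .
\end{align*}
Substituting in Eq.~\eqref{eq:comm} and using $[e',e'']=2e$, we obtain
\begin{equation}
\label{eq:needle}
g_\cJ(\bx,\bz)-g^*=-2ss'\,e+O(Q\theta\delta^2).
\end{equation}
At $(\tilde\bx_i,\tilde\bz)$ we have $|\xi-\Id|\ge\delta/[3(1+\gamma)]$ and $|\upsilon-\Id|\ge\delta/[2(1+\gamma)]$. Since $Q\theta$ is small, this forces $|s|\ge\delta/4$ and $|s'|\ge\delta/3$. At that point, therefore,
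\[
|g_\cJ-g^*|\ge\delta^2/6-O(Q\theta\delta^2)\ge\delta^2/8=\delta_{\ell+1}.
\]
The value $g^*$ is also attained, so Lemma~\ref{lem:top}(b) provides a continuum $\cK_\cJ\subset\cX_i\times\cZ$ with $\diam g_\cJ(\cK_\cJ)=\delta_{\ell+1}$. By Eq.~\eqref{eq:needle}, all differences of its transfer matrices lie within $O(Q\theta\delta_{\ell+1})$ of $\RR e$. Taking $M_0$ to be at least this last implied constant completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Apply Lemma~\ref{lem:hide} with $\ell=n$. All equations in $\cK_{[0,1]}$ have the same $y_1(1),\dots,y_n(1)$, and their coefficients vanish near $t=1$. They therefore have the same output. Choose two of them whose transfer matrices $g$ and $\tilde g$ are at distance $\delta_n$. Then
\[
g-\tilde g=s\,e_3+O(\theta_n\delta_n),\qquad |s|\ge(1-\theta_n)\delta_n .
\]
Because $\gamma<\tau/2$, both components of $z(t)$ stay positive. Hence $|\eta(1)|=u(1)=\pi(g)$, where
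\[
\pi(g)=\frac{g_{11}\tau+g_{12}}{g_{21}\tau+g_{22}} .
\]
The derivative of $\pi$ at $\Id$ in the direction $e_3$ is $1+\tau^2$. On the ball of radius $\gamma$ about $\Id$, the derivative of $\pi$ changes by $O(\gamma)$. It follows that
\[
|\pi(g)-\pi(\tilde g)|\ge|s|-O(\theta_n\delta_n)\ge\frac{\delta_n}2=4\Big(\frac\sigma{16}\Big)^{2^n}\ge\big[\tau\,Q^{-(\kappa_0+2)n}\big]^{2^n}.
\]
This is Eq.~\eqref{eq:limit} with $\kappa=\kappa_0+2$.
\end{proof}

\end{document}
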